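\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\median}{median}

\title{A Short Convergence Proof for Federated Learning\\ with Differentially Private Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DPSFL, introduced by Zhang, Xie and Yin, is a federated learning method in which clients clip their gradients, compress them with a count sketch, and add Gaussian noise. Its main theorem bounds the expected squared gradient norm by an explicit quantity of order $T^{-1/2}$ after $T$ rounds. We show that the theorem is false under its printed hypotheses, so it cannot be proved at that strength. We then state the two missing premises: clipping has a small relative bias, and the server recovers a heavy coordinate in each round. Under these premises we prove the original inequality, with its constants, in three short steps that use no norm estimate for the sketch. When heaviness is measured in the $l_1$ norm, we also prove that the reused noisy sketch performs the required recovery.
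\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a shared model by sending gradients to a server. These messages raise two concerns, \textbf{privacy} and \textbf{communication cost}. DPSFL \citep{zhang} addresses both by adding clipping and Gaussian noise to the sketch-based method FetchSGD \citep{fetch}.

The main result of \citet{zhang} is their Theorem~6, a convergence bound restated as \eqref{eq:claim} below. They reach it in two passes, first without noise and then with noise, using four lemmas, a tail bound for the noise, and estimates for the norm of a noisy sketch. A simpler proof has to meet two challenges.

\textbf{Challenge 1: Finding a true statement.}
The printed hypotheses allow objectives on which DPSFL never reduces the gradient below a constant.
\textbf{Solution:} We give counterexamples and state the missing premises explicitly. The algorithm, the step size and the inequality stay the same.

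\textbf{Challenge 2: Controlling clipping, sketching and noise together.}
All three affect the distance between the model and an ordinary SGD iterate.
\textbf{Solution:} We bound the root mean square of this distance in the model space. The triangle inequality then handles momentum and error feedback in the same way, and one completed square handles clipping.

\textbf{Our contributions}:
\begin{itemize}
\item We disprove the theorem as printed, even with the heavy-coordinate assumption of FetchSGD added (Proposition~\ref{prop:false}).
\item We prove its inequality under Assumptions~\ref{as:clip} and~\ref{as:good} in a single elementary pass (Theorem~\ref{thm:main}). The argument covers the noiseless case too. It gives a bound for every clipping ratio $\alpha>0$, whereas the original bound needs $\alpha>2-\sqrt2$.
\item We derive the recovery part of Assumption~\ref{as:good} from the sketch size when heaviness holds in $l_1$ (Theorem~\ref{thm:sketch}).
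\end{itemize}

\section{Related work}

\subsection{Error Feedback and Clipping}

\noindent\textbf{Error feedback.}
The virtual-sequence method comes from \citet{mania} and \citet{stich}, and we use the same sequence as \citet{zhang}. The simplest comparable proof we know is that of \citet{ef}. It assumes a contractive compressor, has no momentum or clipping, and bounds the squared error by Young's inequality with a tuned parameter. Recursions on unsquared norms appear for other feedback schemes in \citet{sadiev} and \citet{moayedikia}. Compressors with an absolute error are studied by \citet{sahu}.

\noindent\textbf{Clipping.}
The bias of clipped stochastic gradients can prevent convergence \citep{chen,koloskova}. Our Assumption~\ref{as:clip} is the standard relative-bias condition; see \citet{ajalloeian}.

\noindent\textbf{In summary}, the individual tools are known. Our simplification lies in combining them so that sketch norms, tuned parameters and the second pass are not needed.

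\subsection{Sketch-based Federated Learning}

The closest earlier result is Theorem~1 of \citet{fetch}. It assumes that the error vectors of an unsketched run have heavy coordinates. The usual count sketch guarantee \citep{ccf} concerns a vector chosen independently of the hash functions, and it can fail for adaptive inputs \citep{cohen}. Error feedback produces adaptive inputs. A guarantee for all vectors at once is available with $l_1$ error, and Theorem~\ref{thm:sketch} adapts the random-code argument for it given by \citet{nnw}.

\noindent\textbf{In summary}, accurate recovery along a run does not follow from the usual guarantee. It must be assumed or proved separately.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\rms{X}=(\E\|X\|^2)^{1/2}$, which is a norm on random vectors. The objective $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a finite infimum $f^*$. We set $D_f=f(w^0)-f^*$. The parameters satisfy $0\le\beta<1$, $0<\alpha\le1$ and $0<\tau,\delta_S<1$.

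A \textbf{count sketch} has $l$ independent rows and $m$ columns. Row $j$ has pairwise independent uniform hash functions $h_j:[d]\to[m]$ and $\xi_j:[d]\to\{\pm1\}$. Sketching and estimation are the maps
\[
S(x)[j,c]=\sum_{i:\,h_j(i)=c}\xi_j(i)x_i,
\qquad
U(Q)_i=\median_{j\in[l]}\ \xi_j(i)\,Q[j,h_j(i)].
\]
For a fixed $x$, a sketch with $O(\epsilon^{-2}\log(d/\delta_S))$ counters satisfies
\begin{equation}\label{eq:ccf}
\|U(S(x))-x\|_\infty\le\epsilon\|x\|
\end{equation}
with probability at least $1-\delta_S$ \citep{ccf}. We use \eqref{eq:ccf} only to explain an assumption. The map $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude and zeroes the others, breaking ties by a fixed rule.

\section{FL based on DP Sketches}

\subsection{The framework of DPSFL}

The hash functions are drawn once, and the rounds are $t=0,\dots,T-1$.

\textbf{Client-side}: Each of $N$ clients computes a gradient $g_i^t$ at $w^t$ and clips it by $\clip(g,C)=g/\max(1,\|g\|/C)$. It sketches the result and adds independent $\mathcal N(0,\sigma^2)$ noise to every counter. Here $\sigma^2=C^2l/(2\rho)$, and $\rho$ is the privacy parameter. The average message is $S(g^t)+z^t$, where $g^t=\frac1N\sum_i\clip(g_i^t,C)$ and $z^t$ has independent $\mathcal N(0,\sigma^2/N)$ entries.

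\textbf{Server-side}: Starting from $S_u^{-1}=S_e^0=0$, the server computes
\begin{gather*}
S_u^t=\beta S_u^{t-1}+S(g^t)+z^t,\qquad
Q^t=S_e^t+\eta S_u^t,\qquad
\Delta^t=\mathrm{Top}_k(U(Q^t)),\\
S_e^{t+1}=Q^t-S(\Delta^t),\qquad w^{t+1}=w^t-\Delta^t .
\end{gather*}
Throughout, $\gamma=1/(L\sqrt T)$ and the step size is $\eta=(1-\beta)\gamma$.

\subsection{The claimed bound}

Write $\nu=\frac1{\rho\tau}\log\frac1{\delta_S}\log\bigl(\frac{2}{\tau\delta_S}\log\frac1{\delta_S}\bigr)$ for the quantity that \citet{zhang} call \emph{NoiImp}, and set
\[
G^2=C^2(1+\nu),\qquad b=1-\frac{(\alpha-2)^2}2,\qquad
v=\frac{2\beta^2}{(1-\beta)^2}+\frac{8(1-\tau)}{\tau^2}.
\]
Their Theorem~6 assumes $L$-smoothness, a sketch of size $O\bigl(\log(dT/\delta_S)/(\sqrt\tau-2\sqrt\nu)^2\bigr)$, and that clipping keeps at least a fraction $\alpha$ of each gradient's norm. Implicitly, $b>0$ and $4\nu<\tau$. It concludes that
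\begin{equation}\label{eq:claim}
\min_{1\le t\le T}\E\|\nabla f(w^t)\|^2
\le\frac{LD_f+G^2}{b\sqrt T}+\frac{v(1+\tau)^2G^2}{b(1-\tau)^2T}.
\end{equation}

These hypotheses do not suffice. For a nonempty $J\subseteq[d]$, let
\[
f_J(w)=\frac{C^2}{L|J|}\sum_{i\in J}\sin\frac{L\sqrt{|J|}\,w_i}{C},\qquad w^0=0,
\]
and give every client the exact gradient. Then $f_J$ is $L$-smooth and $D_f=C^2/L$. Also $\|\nabla f_J\|\le C$, so we may take $\alpha=1$. The right side of \eqref{eq:claim} therefore tends to $0$ as $T\to\infty$, uniformly in $d$ and $J$.

\begin{proposition}\label{prop:false}
For every $T$ and every sketch size, $\min_{t\le T}\E\|\nabla f_J(w^t)\|^2\ge C^2/2$ in each of these cases:
\begin{itemize}
\item[(a)] $d=2kT$ and $J=[d]$;
\item[(b)] $d\ge4kTe^{2\rho NT}$ and $J$ is a suitable singleton.
\end{itemize}
\end{proposition}

\begin{proof}
At most $kT$ coordinates are ever updated. In (a), at least $d/2$ coordinates stay at $0$, and each contributes $C^2/d$ to the squared gradient norm.

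For (b) we use a packing argument, as in lower bounds for differential privacy \citep{ht}. Let $P_i$ be the law of the hash functions and average messages under $f_{\{i\}}$, and let $P_0$ be their law when all gradients vanish. Let $B_i$ be the event that coordinate $i$ is ever updated. Since $\sum_iP_0(B_i)\le kT$, some $i$ has $P_0(B_i)\le kT/d$.

Given the past, the next message under $P_i$ is the Gaussian of $P_0$ shifted by an array $\mu$ with $\|\mu\|^2\le C^2l$. Its likelihood ratio has conditional second moment $e^{N\|\mu\|^2/\sigma^2}\le e^{2\rho N}$ under $P_0$. Multiplying over the rounds and applying Cauchy--Schwarz gives
\[
P_i(B_i)\le e^{\rho NT}\sqrt{kT/d}\le\tfrac12 .
\]
Outside $B_i$, every gradient has norm $C$.
\end{proof}

In (b), all gradients lie on one coordinate axis. So do the momentum and error vectors of an unsketched run, and hence Assumption~1 of \citet{fetch} holds. Adding that assumption does not repair the theorem.

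\subsection{The missing premises}

The arXiv version of \citet{zhang} does not contain the supplementary proofs, so we infer the premises from the statements of their Lemmas~3--6 and Theorem~3. Let $\E_t$ denote expectation given the hash functions and everything before round $t$. For the analysis only, we run one extra round $t=T$.

\begin{assumption}[Clipping]\label{as:clip}
For $0\le t\le T$, $\ \|\E_tg^t-\nabla f(w^t)\|\le(1-\alpha)\|\nabla f(w^t)\|$.
\end{assumption}

For exact gradients this is the printed clipping condition. For unbiased gradients that are never clipped, it holds with $\alpha=1$. In general a condition on norms alone is too weak. Let $d=1$ and $|f'|\le cC$, and let two clients hold the gradients $f'(w)\pm(1+c)C$. Each keeps at least a fraction $1/(1+2c)$ of its norm, yet $g^t=0$ whatever $f$ is.

\noindent\textbf{Vectors behind the sketches.}
Lemmas~5 and~6 of \citet{zhang} count the noise as part of the gradient, which turns $C^2$ into $G^2$. Since $z^t$ does not lie in $\mathbb R^d$, this requires a representative there. We allow any $\zeta^t\in\mathbb R^d$ that is determined by the end of round $t$ and satisfies
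\[
\E_t[\zeta^t\mid g^t]=0,\qquad \E\|\zeta^t\|^2\le\nu C^2 .
\]
The choice $\zeta^t=0$ is always allowed and leaves all the noise in the counters. Put $y^t=g^t+\zeta^t$, so that $\E_ty^t=\E_tg^t$ and $\rms{y^t}\le G$. Starting from $u^{-1}=e^0=0$ and using the server's actual updates, define
\begin{equation}\label{eq:rec}
u^t=\beta u^{t-1}+y^t,\qquad q^t=e^t+\eta u^t,\qquad e^{t+1}=q^t-\Delta^t .
\end{equation}

\begin{assumption}[Heavy-coordinate recovery]\label{as:good}
Fix a tolerance $R\ge0$. Call round $t$ \emph{good} if
\begin{equation}\label{eq:good}
\|q^t\|_\infty\ge\sqrt\tau\,\|q^t\|
\quad\text{and}\quad
\|U(Q^t)-q^t\|_\infty\le\frac{\max(\|q^t\|_\infty,\sqrt\tau R)}{16\sqrt k}.
\end{equation}
With probability at least $1-\delta$, all the rounds $0,\dots,T-1$ are good.
\end{assumption}

The first condition says that $q^t$ has a $(\tau,l_2^2)$-heavy coordinate. The second says that the server estimates $q^t$ accurately, which \citet{zhang} take from the count sketch guarantee. Indeed, if $Q^t=S(q^t)$, it follows from the first condition and \eqref{eq:ccf} at $x=q^t$ with $\epsilon=\sqrt{\tau/k}/16$. For $T$ fixed vectors and total failure probability $\delta_S/T$, this accuracy costs $O(\frac k\tau\log\frac{dT}{\delta_S})$ counters. For fixed $k$, that is within the printed budget. A reader interested only in \eqref{eq:claim} may take $R=0$. A positive $R$ weakens the assumption and makes room for noise left in the counters.

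\section{Convergence Analysis}

\subsection{Convergence of DPSFL}

\noindent\textbf{Step 1. Compare the model with an SGD iterate.}

Let $r^t=e^t+\gamma\beta u^{t-1}$, $\tilde w^t=w^t-r^t$ and $b_*=\frac12\bigl(1-(1-\alpha)^2\bigr)>0$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:clip}, for $0\le t\le T$,
\[
\E_tf(\tilde w^{t+1})\le f(\tilde w^t)-\gamma b_*\|\nabla f(w^t)\|^2
+\frac{\gamma L^2}2\|r^t\|^2+\frac{L\gamma^2}2\E_t\|y^t\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rec} and $\eta+\gamma\beta=\gamma$,
\[
\tilde w^{t+1}-\tilde w^t=-\eta u^t-\gamma\beta(u^t-u^{t-1})=-\gamma y^t .
\]
Write $p=\nabla f(w^t)$, $\tilde p=\nabla f(\tilde w^t)$ and $\bar y=\E_ty^t$. Smoothness gives
\[
\E_tf(\tilde w^{t+1})\le f(\tilde w^t)-\gamma\langle\tilde p,\bar y\rangle+\tfrac12L\gamma^2\E_t\|y^t\|^2 .
\]
Expanding $\|\tilde p+\bar y-p\|^2\ge0$ gives
\[
2\langle\tilde p,\bar y\rangle\ge\|p\|^2-\|\bar y-p\|^2-\|\tilde p-p\|^2
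\ge2b_*\|p\|^2-L^2\|r^t\|^2 . \qedhere
\]
\end{proof}

\noindent\textbf{Step 2. Bound the distance $r^t$.}

\begin{lemma}\label{lem:contract}
In a good round, $\|e^{t+1}\|\le(1-\tau/3)\max(\|q^t\|,R)$.
\end{lemma}

\begin{proof}
Write $q=q^t$, $a=\|q\|_\infty$, $M=\max(a,\sqrt\tau R)$ and $\epsilon=M/(16\sqrt k)$. The server selects a coordinate $i$ whose estimate is largest in magnitude. It satisfies $|q_i|\ge a-2\epsilon$, so $a^2-q_i^2\le4a\epsilon$. Each of the $k$ selected coordinates leaves a residual of magnitude at most $\epsilon$. Hence
\[
\|e^{t+1}\|^2\le\|q\|^2-a^2+4a\epsilon+k\epsilon^2\le\|q\|^2-a^2+M^2/3 .
\]
Now use $a^2\ge\tau\|q\|^2$. The right side is at most $(1-2\tau/3)\|q\|^2$ if $M=a$, and at most $(1-\tau)\|q\|^2+\tau R^2/3$ otherwise. Both are at most $(1-\tau/3)^2\max(\|q\|,R)^2$.
\end{proof}

Let $I_t$ be the indicator that all rounds before $t$ are good. It is known at the start of round $t$, and $1=I_0\ge I_1\ge\cdots$.

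\begin{lemma}\label{lem:lag}
For $0\le t\le T$, $\ \rms{I_tr^t}\le R+\gamma G\bigl(\frac\beta{1-\beta}+\frac3\tau\bigr)$.
\end{lemma}

\begin{proof}
From $\rms{u^t}\le\beta\rms{u^{t-1}}+G$ we get $\rms{u^t}\le G/(1-\beta)$. Let $x_t=I_t\max(\|e^t\|-R,0)$. If $I_{t+1}=1$, then $\max(\|q^t\|,R)\le R+x_t+\eta\|u^t\|$, and Lemma~\ref{lem:contract} gives
\[
x_{t+1}\le(1-\tau/3)\,x_t+\eta\|u^t\| .
\]
This also holds if $I_{t+1}=0$. Thus $\rms{x_{t+1}}\le(1-\tau/3)\rms{x_t}+\gamma G$, and induction from $x_0=0$ gives $\rms{x_t}\le3\gamma G/\tau$. Finally, $I_t\|r^t\|\le R+x_t+\gamma\beta\|u^{t-1}\|$.
\end{proof}

\noindent\textbf{Step 3. Sum over the rounds.}

\begin{theorem}\label{thm:main}
Let $V=\frac{2\beta^2}{(1-\beta)^2}+\frac8{\tau^2}$. Under Assumptions~\ref{as:clip} and~\ref{as:good},
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(w^t)\|^2
\le\frac{LD_f+\frac{T+1}{2T}G^2}{b_*\sqrt T}+\frac{VG^2}{b_*T}
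+\frac{3L^2R^2}{b_*}+\frac{\delta C^2}{\alpha^2}.
\end{equation}
In particular, \eqref{eq:claim} holds if $b>0$, $\delta\le1/T$ and $0\le R\le G/(3LT^{1/4})$.
\end{theorem}

\begin{proof}
Since $\frac13+\frac12+\frac98<2$, Cauchy--Schwarz gives $(s_1+s_2+3s_3)^2\le2(3s_1^2+2s_2^2+8s_3^2)$. So Lemma~\ref{lem:lag} yields
\[
\tfrac12L^2\,\E\bigl[I_t\|r^t\|^2\bigr]\le3L^2R^2+VG^2/T .
\]
Multiply Lemma~\ref{lem:descent} by $I_t$, take expectations, and sum over $t=0,\dots,T$. As the indicators are nonincreasing, $\sum_tI_t\bigl(f(\tilde w^t)-f(\tilde w^{t+1})\bigr)$ telescopes and is at most $D_f$. Using $r^0=0$, we obtain
\[
\gamma b_*\sum_{t=1}^T\E\bigl[I_t\|\nabla f(w^t)\|^2\bigr]
\le D_f+\gamma\,(3TL^2R^2+VG^2)+\tfrac12(T+1)L\gamma^2G^2 .
\]
Divide by $\gamma b_*T$. Assumption~\ref{as:clip} gives $\alpha\|\nabla f(w^t)\|\le\|\E_tg^t\|\le C$, so removing $I_t$ costs at most $\delta C^2/\alpha^2$. This proves \eqref{eq:main}.

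To deduce \eqref{eq:claim}, note that
\[
b=b_*-(1-\alpha)=\tfrac12\alpha^2-(1-\alpha)^2,
\qquad 8\le V\le v\,\frac{(1+\tau)^2}{(1-\tau)^2}.
\]
In particular $b_*\ge b$ and $\alpha^2\ge2b$. If $T\le16$, then already $\|\nabla f(w^t)\|^2\le C^2/(2b)\le VG^2/(bT)$. If $T>16$, the terms of \eqref{eq:main} containing $\frac{T+1}{2T}$, $R$ and $\delta$ total at most
\[
\Bigl(\frac{17}{32}+\frac13+\frac18\Bigr)\frac{G^2}{b\sqrt T}<\frac{G^2}{b\sqrt T}. \qedhere
\]
\end{proof}

The proof does not use the formula for $\nu$. Taking $\sigma=\nu=0$ therefore gives the noiseless bound, Theorem~4 of \citet{zhang}, under the same assumptions.

\subsection{Recovery from the reused sketch}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that accuracy can be proved, although $q^t$ depends on the hash functions, if heaviness holds in the stronger $l_1$ sense.

\begin{theorem}\label{thm:sketch}
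Let $m=\lceil128\sqrt{k/\tau}\,\rceil$ and $l=\lceil6m\ln(2dT/\delta_S)\rceil$, so that the sketch has $O(\frac k\tau\log\frac{dT}{\delta_S})$ counters. Suppose that, with probability at least $1-\frac1{2T}$, we have $\|q^t\|_\infty\ge\sqrt\tau\|q^t\|_1$ for all $t<T$. Then Assumption~\ref{as:good} holds with $\delta=1/T$ and
\begin{itemize}
\item[(a)] $R=0$, if the representatives satisfy $S(\zeta^t)=z^t$ for all $t$;
\item[(b)] $R=m\sigma/(L\sqrt N)$, if $\zeta^t=0$ for all $t$.
\end{itemize}
\end{theorem}

\begin{proof}
By linearity, $Q^t=S(q^t)+Z^t$. In (a), $Z^t=0$. In (b), $Z^t=\gamma\sum_{n=0}^t(1-\beta^{t-n+1})z^n$. This array is independent of the hash functions, and its entries are independent centered Gaussians of variance at most $\gamma^2T\sigma^2/N=(R/m)^2$.

By the Chernoff bound, two given coordinates collide in more than $2l/m$ rows with probability at most $e^{-l/(3m)}\le(2dT)^{-2}$. A standard Gaussian $X$ has $\E e^{|X|}\le2e^{1/2}$. So, for given $i$ and $t<T$, Markov's inequality gives
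\[
\Pr\Bigl[\sum_{j}\bigl|Z^t[j,h_j(i)]\bigr|>\frac{2lR}m\Bigr]\le(2e^{-3/2})^l\le2^{-l}\le(2dT)^{-2};
\]
in (a) this probability is $0$. There are at most $d^2+dT$ events of these two kinds. With probability at least $1-\frac1{2T}$, none occurs.

In that case, whatever $q^t$ is, the absolute errors of the $l$ row estimates of $q^t_i$ sum to at most $\frac{2l}m(\|q^t\|_1+R)$. The magnitude of a median is at most twice the mean magnitude. On the heaviness event, therefore,
\[
\|U(Q^t)-q^t\|_\infty\le\frac4m\bigl(\|q^t\|_1+R\bigr)
\le\frac{\|q^t\|_\infty+\sqrt\tau R}{32\sqrt k}.
\]
Since also $\|q^t\|_1\ge\|q^t\|$, both conditions in \eqref{eq:good} hold.
\end{proof}

Now add Assumption~\ref{as:clip} and $b>0$. Case (a), which supposes that exact representatives exist, gives \eqref{eq:claim} for every $T$. Case (b) needs no representatives and gives \eqref{eq:claim} whenever $9m^2\sigma^2\sqrt T\le NG^2$. For longer runs it gives \eqref{eq:main} with the term $3m^2\sigma^2/(b_*N)$. This term comes from noise accumulating in the error sketch and does not decay with $T$.

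\section{Conclusion}

The convergence theorem for DPSFL is false as printed. Once its premises on clipping and recovery are stated, its inequality follows from one completed square, two linear recursions and a telescoping sum. The result remains conditional. Heaviness is a hypothesis on the run, as it is for FetchSGD, and we prove accurate recovery only under its $l_1$ form, with a sketch size proportional to $k$. We leave open which conditions on the objective alone ensure heaviness for the noisy algorithm.

\end{document}
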